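# On the Number of Side Observations Needed for Online Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ actions and a strongly observable undirected feedback graph of independence number $\alpha$, the worst-case minimax regret is of order $\sqrt{\alpha T\ln(eK/\alpha)}$. The algorithms attaining this rate read the loss of every neighbour of the played action. We ask how many of these losses are needed. If at most $m$ of them can be read in each round, we show that the rate becomes
$$\Theta\Big(\sqrt{T\big(K/m+\alpha\ln(eK/\alpha)\big)}\Big).$$
Hence, order of $K/(\alpha\ln(eK/\alpha))$ readings per round are necessary and sufficient to retain the unrestricted rate. The proof rests on a new variance bound, obtained by fitting a fractional subgraph of degree $m$ to the learner's current distribution. It extends to changing graphs with unknown independence numbers. We then show that the readings must adapt to past losses. If they follow a schedule set in advance, the sum above can become a product: there are fixed, known graphs on which the optimal regret is $\Theta\big(\sqrt{T\,(K/m)\,\alpha\ln K}\big)$. On a second family of graphs, the cost of a preset schedule is polynomial in $K$.

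## 1 Introduction

In online learning with feedback graphs [13], playing an action gives access to the losses of its neighbours. For strongly observable undirected graphs, Eldowa, Esposito, Cesari, and Cesa-Bianchi [6] proved the regret bound $O\big(\sqrt{\alpha T\ln(eK/\alpha)}\big)$. Chen, He, and Zhang [5] showed that it is tight for $\alpha$ disjoint cliques of size $K/\alpha$. By Turán's theorem, this is the sparsest graph with independence number $\alpha$. Other graphs with the same guarantee offer nearly $K$ losses per round, and the algorithm of [6] reads all of them. Can the same guarantee be obtained, on every graph, from about $K/\alpha$ readings?

To study this question, we let the learner read at most $m$ losses in the neighbourhood of its action. A simple way to meet this budget is to split the actions into $\lceil K/m\rceil$ blocks and discard the edges between blocks. This can multiply the independence number by $\lceil K/m\rceil$, so [6] gives regret $O\big(\sqrt{\alpha(K/m)T\ln K}\big)$. At $m=K/\alpha$, this is no better than ignoring all side observations.

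We show that the graph and the budget can instead be paid for separately. Theorem 1 gives regret $O\big(\sqrt{KT/m}+\sqrt{\alpha T\ln(eK/\alpha)}\big)$ when all self-loops are present. The difficulty is that the budget counts neighbours, whereas the variance of the loss estimates depends on their probabilities, which can be very uneven. Lemma 1 handles this with no logarithmic loss. Theorem 2 covers all strongly observable undirected graphs, and Theorem 3 removes the need to know the independence numbers. Together with two known lower bounds, these results determine the worst-case minimax rate for all $K$, $\alpha$, and $m$ at long horizons (Theorem 4). In particular, even fewer than $K/\alpha$ readings suffice.

Our algorithm chooses a new subgraph in every round. One might hope to sparsify the graph once, or to sample neighbours according to well-chosen fixed probabilities. Theorem 5 gives graphs on which no such method improves on the block partition by more than a constant factor. These graphs have $\alpha=O(\ln K)$. Theorem 6 treats polynomially large $\alpha$, where preset readings lose a polynomial factor.

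### 1.1 Additional related work

For the complete graph, our problem is prediction with limited advice. Seldin et al. [15] proved bounds $O\big(\sqrt{(K/m)T\ln K}\big)$ and $\Omega\big(\sqrt{KT/m}\big)$, and Yun et al. [17] obtained the optimal order $\sqrt{KT/m}+\sqrt{T\ln m}$. These algorithms use the freedom to read any loss.

Kale [10] studied bandits with limited expert advice. In our notation, the graph there is a changing union of at most $\alpha$ cliques, visible only on the $m$ queried vertices. The optimal regret is $\sqrt{\min\{\alpha,m\}(K/m)T}$ up to logarithmic factors, which has the product form. Our results show that the product disappears when the graph is visible and the readings are adaptive.

Sums of regularizers have been used to obtain sums of regret terms, for example for delayed feedback [19]. Our tuning of the Tsallis exponent and our doubling scheme follow [6], and our treatment of missing self-loops follows [6, 18].

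Solomon [16] constructs bounded-degree sparsifiers for independent sets in graphs that are already sparse. Our obstructions are dense graphs whose edges are evenly covered by sparse induced subgraphs. They are analogous to Ruzsa–Szemerédi graphs [2], which obstruct the sparsification of matchings [8].

## 2 Problem Setting

Let $V=[K]$ with $K\ge2$, and let $m\in[K]$ be the budget. Before the game, the environment fixes losses $\ell_t\colon V\to[0,1]$ and undirected graphs $G_t$ on $V$ for $t\in[T]$. We write $N_t(v)$ for the neighbourhood of $v$ in $G_t$, which contains $v$ exactly when $v$ has a self-loop. We write $\alpha_t$ for the independence number of $G_t$, ignoring self-loops. All graphs are *strongly observable*: a vertex without a self-loop is adjacent to all other vertices.

> **Protocol.** For $t=1,\dots,T$, the learner
> 1. plays $I_t\in V$ and incurs $\ell_t(I_t)$;
> 2. sees $G_t$ and selects $A_t\subseteq N_t(I_t)$ with $|A_t|\le m$;
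> 3. reads $\ell_t(v)$ for all $v\in A_t$.

The regret is $R_T=\mathbb E\big[\sum_t\ell_t(I_t)\big]-\min_v\sum_t\ell_t(v)$. The case $m=K$ is the setting of [6]. We denote by $\mathbb E_t$ the expectation given the first $t-1$ rounds, and put $\Lambda(a)=2+\ln(K/a)$.

A *reading rule* for a graph is a matrix $x\in[0,1]^{V\times V}$ that is supported on its edges and self-loops and has row sums at most $m$. Since $m$ is an integer, each row is a convex combination of indicators of sets of size at most $m$. The learner can therefore arrange that $\mathbb P(v\in A_t\mid I_t=u)=x(u,v)$.

## 3 FTRL with Adaptive Reading Rules

We first assume that all self-loops are present and that a bound $\alpha\ge\max_t\alpha_t$ is known. Let $\psi_q(p)=\big(1-\sum_vp(v)^q\big)/(1-q)$ be the negative $q$-Tsallis entropy.

> **Algorithm 1.** Input: $q\in[1/2,1)$ and $\gamma,\eta>0$. For $t=1,\dots,T$:
> 1. Let $p_t$ minimize $\big\langle\sum_{s<t}y_s,p\big\rangle+\psi_{1/2}(p)/\gamma+\psi_q(p)/\eta$ over the simplex, and play $I_t\sim p_t$.
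> 2. Choose a reading rule $x_t$ for $G_t$, and draw $A_t$ from its row $I_t$.
> 3. Form a nonnegative loss estimate $y_t$.

All coordinates of $p_t$ are positive. For now, we take $y_t=\hat\ell_t$, where
$$\hat\ell_t(v)=\frac{\ell_t(v)\,\mathbb I\{v\in A_t\}}{O_t(v)},\qquad O_t(v)=\sum_up_t(u)\,x_t(u,v).\tag{1}$$

Without a budget, the variance is controlled by the following inequality [13, Lemma 3]. For positive weights $z$ on an undirected graph with all self-loops and independence number at most $\alpha$,
$$\sum_v\frac{z(v)}{\sum_{u\in N(v)}z(u)}\le\alpha.\tag{2}$$
With a budget, a bound of the form $\sum_vp_t(v)/O_t(v)=O(\alpha+K/m)$ would leave a logarithm multiplying $K/m$ in the regret. The next lemma is stronger: it shows that the $K/m$ part can be spread evenly over the actions.

**Lemma 1.** *Let $G$ be an undirected graph with all self-loops and independence number at most $\alpha$, and let $p$ be a positive weight vector on its vertices. There is a symmetric reading rule $x$ with unit diagonal such that*
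$$\sum_v\left(\frac{p(v)}{(xp)(v)}-\frac2m\right)_{\!+}\le\frac43\,\alpha.$$

*Proof.* Let $\mathcal X$ be the polytope of symmetric reading rules with unit diagonal, and let $\theta=2/m$. Define the concave function
$$g(\lambda)=\begin{cases}\lambda/\theta&\text{if }0\le\lambda\le\theta^2,\\2\sqrt\lambda-\theta&\text{if }\lambda>\theta^2.\end{cases}$$
For $s\ge1$ we have $(1/s-\theta)_+=\max_{\lambda\in[0,1]}\big(g(\lambda)-\lambda s\big)$. The maximum is attained at $0$ if $1/s\le\theta$, and at $1/s^2$ otherwise. By the minimax theorem, the minimum over $\mathcal X$ of the sum in the statement equals
$$\max_{\lambda\in[0,1]^V}\ \min_{x\in\mathcal X}\ \left(\sum_vg(\lambda(v))-\sum_{u,v}x(v,u)\,\lambda(v)\frac{p(u)}{p(v)}\right).$$
Fix $\lambda$ and put $z(v)=\sqrt{\lambda(v)}$. Since $x$ is symmetric and
$$z(v)^2\frac{p(u)}{p(v)}+z(u)^2\frac{p(v)}{p(u)}\ge2z(u)z(v),$$
the double sum is at least $z^\top xz$. This eliminates $p$, and it remains to find $x\in\mathcal X$ with
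$$\sum_vg\big(z(v)^2\big)-z^\top xz\le\tfrac43\alpha.\tag{3}$$

Let $W_0=\{v:z(v)\ge\theta\}$ and $W_k=\{v:2^{-k}\theta\le z(v)<2^{1-k}\theta\}$ for $k\ge1$. Vertices with $z(v)=0$ contribute nothing to (3). We start from the identity matrix and add weight only inside the classes $W_k$. Fix $k$ and put $c=2^{-k}$. Every $v\in W_k$ satisfies
$$z(v)\ge c\theta\qquad\text{and}\qquad g\big(z(v)^2\big)\le2c\,z(v).$$

Call $v\in W_k$ *open* while $(xz)(v)<2c$. Visit each edge $uv$ of $G[W_k]$ with $u\ne v$ once. If both endpoints are open, increase $x(u,v)=x(v,u)$ until it reaches $1$ or an endpoint ceases to be open. A row $v$ that is ever modified ends with $(xz)(v)\le2c$, so its sum is at most $2c/(c\theta)=m$. Thus $x$ remains in $\mathcal X$.

Let $U\subseteq W_k$ be the set of vertices that are open at the end. All edges inside $U$ have weight $1$. Hence $(xz)(v)\ge Z(v):=\sum_{u\in N(v)\cap U}z(u)$ for $v\in U$. The contribution of $W_k$ to (3) is therefore at most
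$$\sum_{v\in W_k}z(v)\big(2c-(xz)(v)\big)\le\sum_{v\in U}z(v)\big(2c-Z(v)\big)\le c^2\sum_{v\in U}\frac{z(v)}{Z(v)}\le4^{-k}\alpha,$$
where we used $2c-Z\le c^2/Z$ and then (2) for $G[U]$. Summing over $k\ge0$ proves (3). ∎

The sum in Lemma 1 is convex in $x$. A suitable rule can thus be found by convex minimization over $\mathcal X$, without knowing $\alpha$.

**Theorem 1.** *Suppose that every $G_t$ has all self-loops and that $\alpha_t\le\alpha$, where $\alpha\in[1,K]$. Run Algorithm 1 with the rules given by Lemma 1 for $(G_t,p_t)$, the estimates (1), and*
$$q=1-\frac1{\Lambda(\alpha)},\qquad\gamma=\sqrt{\frac mT},\qquad\eta=\sqrt{\frac{3\Lambda(\alpha)K^{1-q}}{4T\alpha^q}}.$$
*Then $R_T\le4\sqrt{KT/m}+4\sqrt{\alpha T\Lambda(\alpha)}$.*

*Proof.* Put $\xi_t(v)=\big(p_t(v)/O_t(v)-2/m\big)_+$ and $\Xi_t=\sum_v\xi_t(v)$. Since $O_t=x_tp_t\ge p_t$, Lemma 1 gives
$$p_t(v)\,\mathbb E_t\big[y_t(v)^2\big]\le\frac2m+\xi_t(v),\qquad0\le\xi_t(v)\le1,\qquad\Xi_t\le\frac43\alpha_t.\tag{4}$$
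The estimates are unbiased, so Lemma 3 in Appendix A yields
$$R_T\le\frac{2\sqrt K}\gamma+\frac{K^{1-q}}{\eta(1-q)}+\mathbb E\sum_{t,v}\min\big\{\gamma p_t(v)^{1/2},\,\eta p_t(v)^{1-q}\big\}\Big(\frac2m+\xi_t(v)\Big).$$
We use the first entry of the minimum for $2/m$ and the second for $\xi_t(v)$. We have $\sum_vp_t(v)^{1/2}\le\sqrt K$, and Hölder's inequality gives
$$\sum_v\xi_t(v)p_t(v)^{1-q}\le\Xi_t^q\Big(\sum_v\xi_t(v)p_t(v)\Big)^{1-q}\le\Xi_t^q.$$
Therefore,
$$R_T\le\frac{2\sqrt K}\gamma+\frac{2\gamma T\sqrt K}m+\frac{\Lambda(\alpha)K^{1-q}}\eta+\eta\,\mathbb E\sum_t\Xi_t^q.\tag{5}$$
The first two terms sum to $4\sqrt{KT/m}$. As $\sum_t\Xi_t^q\le\frac43T\alpha^q$, the last two sum to at most $2\sqrt{\frac43\Lambda(\alpha)TK^{1-q}\alpha^q}$. Finally, $K^{1-q}\alpha^q=\alpha(K/\alpha)^{1/\Lambda(\alpha)}\le e\alpha$ and $2\sqrt{4e/3}<4$. ∎

Actions without self-loops can be read from every other action. Reserving half of the reading rule for them, and shifting the estimates when one of them is very likely, gives the following extension. The details are in Appendix B.

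**Theorem 2.** *Suppose that every $G_t$ is strongly observable and that $\alpha_t\le\alpha$, where $\alpha\in[1,K]$. Run Algorithm 1 with the rules and estimates of Appendix B, and with the parameters of Theorem 1 except that $\gamma$ and $\eta$ are divided by $4$. Then $R_T\le16\sqrt{KT/m}+16\sqrt{\alpha T\Lambda(\alpha)}$.*

## 4 Unknown and Varying Independence Numbers

Let $\bar\alpha=\frac1T\sum_t\alpha_t$ and $f(a)=a\Lambda(a)$. The learner can compute the quantities $\Xi_t\le\frac43\alpha_t$ of Appendix B, so it can use them to guess $\bar\alpha$ by doubling. The first guess must be large enough that the term $\sqrt{KT/m}$ does not accumulate over restarts.

> **Algorithm 2.** Let $a$ be the smallest number in $\{K,K/2,K/4,\dots\}\cap[1,K]$ with $f(a)\ge K/m$. Run the algorithm of Theorem 2 with $a$ in place of $\alpha$. After any round in which the sum of $\Xi_t$ over the current run exceeds $4aT/3$, double $a$ and start a new run.

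**Theorem 3.** *For every sequence of strongly observable undirected graphs, Algorithm 2 satisfies*
$$R_T\le270\sqrt{T\big(K/m+\bar\alpha\Lambda(\bar\alpha)\big)}.$$

The proof, given in Appendix C, shows that the run with guess $a$ costs $O\big(\sqrt{Tf(a)}\big)$ and that these bounds grow geometrically.

## 5 Lower Bounds for Adaptive and Preset Readings

Two known results show that our upper bounds are tight.

- A learner that may read any $M$ losses per round, including its own, has worst-case regret $\Omega\big(\sqrt{KT/M}\big)$ for $T\ge K/M$ [15]. Taking $M=\min\{m+1,K\}$ gives $\Omega\big(\sqrt{KT/m}\big)$ on every graph.
- On disjoint cliques of sizes $k_1,\dots,k_\alpha$, the worst-case regret is $\Omega\big(\sqrt{T\sum_i\ln(k_i+1)}\big)$ for large $T$, even without a budget [5, Theorem 4].

Taking balanced cliques and using Theorem 2, we obtain the following.

**Theorem 4.** *For all $\alpha,m\in[K]$ and all sufficiently large $T$, the largest minimax regret over strongly observable undirected graphs with independence number $\alpha$ is*
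$$\Theta\Big(\sqrt{T\big(K/m+\alpha\ln(eK/\alpha)\big)}\Big),$$
*with universal constants. If $m\le K/(\alpha\ln(eK/\alpha))$, then every such graph has minimax regret $\Theta\big(\sqrt{KT/m}\big)$.*

We now show that the dependence of $x_t$ on the past is essential. Let the graph be fixed and known, with all self-loops. A learner is *preset* if $A_t$ is drawn, using fresh randomness, from a distribution determined by $t$ and $I_t$. These distributions may be designed with knowledge of the graph and the horizon, and the actions $I_t$ may depend on the past in any way. This class includes learners that use a fixed subgraph, cycle through the neighbours, or sample them with fixed probabilities.

We give a preset learner its own loss for free, and define
$$x_t(u,v)=\mathbb P\big(v\in A_t\cup\{I_t\}\mid I_t=u\big),\qquad\bar x=\frac1T\sum_tx_t,\qquad\bar x(S)=\sum_{u,v\in S}\bar x(u,v).$$
The matrix $\bar x$ has unit diagonal and vanishes on non-adjacent pairs. Its off-diagonal entries sum to at most $Km$. The next lemma turns any set that is sparse under $\bar x$ into a regret lower bound.

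**Lemma 2.** *Let $T\ge K^3$. Suppose that $S\subseteq V$ and $d$ satisfy $\bar x(S)\le d|S|$ and $1024\ln K\le d\le|S|/20$. Then, for some loss sequence, the preset learner has*
$$R_T\ge\frac1{102}\sqrt{\frac{|S|}d\,T\,\ln\frac d{4\ln K}}.$$

**Theorem 5.** *Let $\alpha\ge2$ be an integer, and suppose that $K/m\ge200$ and $K\ge(2K/m)^{4\alpha}$. There is a graph on $K$ vertices with all self-loops and independence number $\alpha$ on which, for all $T\ge K^3$, every preset learner has worst-case regret at least*
$$\frac1{1200}\sqrt{\alpha\,\frac Km\,T\ln K}.$$

The block partition from the introduction is preset, so this bound is tight, including the logarithm.

The graph is built from pairs of vectors over a finite field, and a rank argument bounds its independence number. Every splitting of the space into planes gives $\lfloor\alpha/2\rfloor$ large vertex sets with no edges between them. For a random splitting, a pair inside one of these sets is close to a uniformly random pair of vertices. A preset learner therefore reads only an $O(m/K)$ fraction of these pairs.

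Theorem 5 requires $\alpha=O(\ln K)$. A geometric construction covers polynomially large independence numbers.

**Theorem 6.** *Fix $\beta,\nu\in(0,1)$ and let $m=\lceil K^\nu\rceil$. As $K\to\infty$, there are graphs on $K$ vertices with all self-loops and independence number at most $K^{\beta+o(1)}$ on which, for all $T\ge K^3$, every preset learner has worst-case regret at least*
$$\sqrt{K^{\beta\nu^2-o(1)}\,\frac Km\,T}.$$

For example, take $\nu=1-\beta$ and write $a=K^\beta$. Algorithm 1 has regret at most $\sqrt{a^{1+o(1)}T}$, whereas every preset learner has worst-case regret at least $\sqrt{a^{1+(1-\beta)^2-o(1)}T}$. The gap is polynomial for every $\beta$, and the exponent of $a$ nearly doubles when $\beta$ is small. Lemma 2 and Theorems 5 and 6 are proved in Appendix D.

## 6 Conclusions and Future Work

We have determined the worst-case cost of limiting the number of side observations on undirected feedback graphs. A budget of $m$ adds $K/m$ to the term $\alpha\ln(eK/\alpha)$ when the readings adapt to the past, and it can multiply that term by $K/m$ when they do not. For polynomially large $\alpha$, Theorem 6 and the block partition leave a gap, so the exact exponent for preset learners is open. Directed graphs are also open, since the proof of Lemma 1 uses symmetry to eliminate the learner's distribution.

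## A Auxiliary Results

**Lemma 3.** *For any nonnegative vectors $y_1,\dots,y_n$ and any vertex $\mathbf e$ of the simplex, the iterates of Algorithm 1 satisfy*
$$\sum_{t\le n}\langle p_t-\mathbf e,y_t\rangle\le\frac{2\sqrt K}\gamma+\frac{K^{1-q}}{\eta(1-q)}+\sum_{t\le n}\sum_v\min\big\{\gamma p_t(v)^{1/2},\,\eta p_t(v)^{1-q}\big\}\,p_t(v)\,y_t(v)^2.$$

*Proof.* Let $\psi=\psi_{1/2}/\gamma+\psi_q/\eta$, with Bregman divergence $D_\psi$. The standard FTRL inequality [12, Theorem 28.5] bounds the left-hand side by
$$\psi(\mathbf e)-\psi(p_1)+\sum_t\big(\langle p_t-p_{t+1},y_t\rangle-D_\psi(p_{t+1},p_t)\big).$$
Since $\psi(\mathbf e)=0$ and $p_1$ is uniform, $\psi(\mathbf e)-\psi(p_1)$ is at most the sum of the first two terms in the claim.

Up to an additive constant, $\psi(p)=\sum_v\phi(p(v))$, where $\phi''(s)=s^{-3/2}/(2\gamma)+qs^{q-2}/\eta$ is decreasing. A coordinate that moves from $s$ to $s'$ under a loss $y\ge0$ contributes $(s-s')y-D_\phi(s',s)$. This is nonpositive if $s'\ge s$. Otherwise, it is at most
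$$(s-s')y-\tfrac12\phi''(s)(s-s')^2\le\frac{y^2}{2\phi''(s)}\le y^2\min\{\gamma s^{3/2},\eta s^{2-q}\},$$
where the last step uses $q\ge1/2$. ∎

## B Proofs of Section 3

*Proof of Theorem 2.* Fix a round and omit the index $t$. Let $L$ be the set of actions with self-loops. Let $x'$ be the rule of Lemma 1 for $G[L]$ and $p|_L$, extended by zeros. For $v\in L$, put $\xi'(v)=\big(p(v)/(x'p)(v)-2/m\big)_+$.

Define $x''(u,v)=\min\{1,mp(v)\}$ for $v\notin L$ and $u\ne v$, with all other entries zero. By strong observability, $x''$ is a reading rule. We use $x=(x'+x'')/2$. Then
$$\frac{p(v)}{O(v)}\le\frac4m+2\xi'(v)\quad(v\in L),\qquad O(v)=\frac{1-p(v)}2\min\{1,mp(v)\}\quad(v\notin L).$$
In particular, $p(v)/O(v)\le4/m+4p(v)$ if $v\notin L$ and $p(v)\le1/2$.

At most one action $j\notin L$ has $p(j)>1/2$. If there is none, put $y=\hat\ell$ and $\pi=0$. Otherwise, put $\zeta=(1-\ell(j))\,\mathbb I\{j\in A\}/O(j)$ and $y(j)=1$, and for $v\ne j$ define
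$$y(v)=\hat\ell(v)+\zeta,\qquad\pi(v)=\frac{p(v)}{1-p(j)}.$$
Here $\mathbb E_t[\zeta^2]\le1/O(j)\le4/(1-p(j))$. In both cases $y\ge0$, and $\mathbb E_t[y]-\ell$ is a constant vector, which does not affect the regret. For $v\ne j$, we have $p(v)\,\mathbb E_t[y(v)^2]\le2p(v)/O(v)+8\pi(v)$.

Now set
$$\xi(v)=\begin{cases}\xi'(v)/4+\pi(v)/2&\text{if }v\in L,\\ \big(p(v)+\pi(v)\big)/2&\text{if }v\notin L,\ v\ne j,\\1/16&\text{if }v=j.\end{cases}$$
Then $\xi(v)\in[0,1]$ and $p(v)\,\mathbb E_t[y(v)^2]\le16\big(2/m+\xi(v)\big)$ for all $v$. The sum $\Xi=\sum_v\xi(v)$ is at most $\alpha_t/3+1/2+1/4+1/16$ if $j$ exists, and at most $\alpha_t/3+1/2$ otherwise. Hence $\Xi\le\frac43\alpha_t$.

Thus (4) holds with an extra factor $16$ in its first inequality. Consequently, (5) holds with its second and fourth terms multiplied by $16$. Dividing $\gamma$ and $\eta$ by $4$ gives four times the bound of Theorem 1. ∎

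## C Proofs of Section 4

*Proof of Theorem 3.* We follow the doubling arguments of [1, 6]. Call a round *regular* if it does not trigger a restart. The graphs are fixed in advance, and $\Xi_t$ depends only on $G_t$ and $p_t$. Whether $t$ is a regular round of the run with guess $a$ is therefore determined by the first $t-1$ rounds. We may thus apply Lemma 3 to these rounds and take conditional expectations as in Theorem 2.

Over these rounds, $\sum_t\Xi_t^q\le T^{1-q}(\sum_t\Xi_t)^q\le\frac43Ta^q$. The run has at most one other round. Since $f$ increases on $[1,K]$, every guess satisfies $f(a)\ge K/m$. The run therefore contributes at most
$$16\sqrt{KT/m}+16\sqrt{Tf(a)}+1\le33\sqrt{Tf(a)}.$$

A run with $a\ge\bar\alpha$ never triggers a restart. Let $a^*$ be the smallest grid value that is at least both $\bar\alpha$ and the initial guess. No guess exceeds $a^*$. If $a^*<2\bar\alpha$, then $f(a^*)\le2f(\bar\alpha)$, because $f$ increases and $f(a)/a$ decreases. Otherwise, $a^*$ is the initial guess and $a^*/2$ is on the grid, so $f(a^*)\le2f(a^*/2)<2K/m$.

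For $2a\le K$ we have $f(2a)/f(a)\ge4/(2+\ln2)>1.48$. Summing the resulting geometric series gives
$$R_T\le\frac{33}{1-1.48^{-1/2}}\sqrt{2T\max\{K/m,f(\bar\alpha)\}}\le270\sqrt{T\big(K/m+f(\bar\alpha)\big)}.\qquad∎$$

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 2

**I. The environments.** As in [3], we hide one slightly better action in $S$. We also charge each action for the information it provides about $S$. Put
$$H=\frac{|S|}d\ge20,\qquad B=\frac d{4\ln K}\ge256,\qquad\epsilon=\sqrt{\frac{H\ln B}{160\,T}},\qquad D_t(u)=\sum_{v\in S}x_t(u,v).$$
For every $u\in V$, let
$$\ell_t(u)=\frac{Z_t(u)}2+\frac{\epsilon D_t(u)}{8d},$$
where the $Z_t(u)$ are independent Bernoulli variables. Under $\mathbb P_0$, all have mean $1/2$. Under $\mathbb P_v$, for $v\in S$, the variables $Z_t(v)$ have mean $1/2-\epsilon$ instead. Since $T\ge K^3\ge H^3\ln B$, we have $\epsilon H\le1$, so the losses lie in $[0,1]$.

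Let $R$ be the learner's worst-case regret. It suffices to show that $R\ge\epsilon T/8$, so suppose otherwise. By assumption,
$$\frac1{|S|}\sum_{v\in S}\sum_tD_t(v)\le dT.\tag{6}$$
Comparing with a uniformly random action of $S$ under $\mathbb P_0$ gives $R\ge\frac\epsilon{8d}\big(\mathbb E_0\sum_tD_t(I_t)-dT\big)$. Hence
$$\mathbb E_0\sum_tD_t(I_t)\le2dT.\tag{7}$$

**II. The better action is rarely read.** Let $L_t(v)$ be the likelihood ratio of $\mathbb P_v$ to $\mathbb P_0$ on the first $t$ rounds. It is multiplied by $1\pm2\epsilon$ when $v$ is read, and is unchanged otherwise. Let $\tau_v$ be the first time it is at least $B$, and put $\hat L_t(v)=L_{t\wedge\tau_v}(v)\le2B$.

Fix $t$ and $u$. Under $\mathbb P_0$, given the past and the set read in round $s$, the increments of $\hat L_s(v)$ for $v\in S$ are independent and centred. Therefore
$$\prod_{v\in S}\Big(1+\frac{x_t(u,v)\hat L_s(v)}{2B}\Big)$$
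is a martingale in $s$, with initial value at most $e^{D_t(u)/(2B)}$. Using $1+y\ge e^{y/2}$ on $[0,1]$, we get
$$\mathbb E_0\exp\left(\frac{\sum_{v\in S}x_t(u,v)\hat L_{t-1}(v)-2D_t(u)}{4B}\right)\le1.$$
Summing over $u\in V$ and applying Jensen's inequality gives
$$\mathbb E_0\max_u\Big(\sum_{v\in S}x_t(u,v)\hat L_{t-1}(v)-2D_t(u)\Big)\le4B\ln K=d.\tag{8}$$
Let $n_v$ be the number of rounds $t\le\tau_v\wedge T$ in which $v$ is read. A change of measure, followed by (8) and (7), yields
$$\sum_{v\in S}\mathbb E_v[n_v]\le\sum_t\mathbb E_0\sum_{v\in S}x_t(I_t,v)\hat L_{t-1}(v)\le5dT.$$
Thus the average of $\mathbb E_v[n_v]$ over $S$ is at most $5T/H$.

**III. The better action is rarely played.** Ville's inequality gives $\mathbb P_0(\tau_v\le T)\le1/B$. On the history stopped at $\tau_v\wedge T$, we have $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le4\epsilon^2\mathbb E_v[n_v]$. By data processing,
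$$\mathbb P_v(\tau_v\le T)\ln B-\ln2\le4\epsilon^2\mathbb E_v[n_v].$$
The average of $\mathbb P_v(\tau_v\le T)$ is therefore at most $(20\epsilon^2T/H+\ln2)/\ln B\le1/4$.

Let $M_v$ be the number of times $v$ is played. A played action is always read, so $M_v\le n_v+T\,\mathbb I\{\tau_v\le T\}$. Hence the average of $\mathbb E_v[M_v]$ is at most $5T/H+T/4\le T/2$. Comparing with $v$ under $\mathbb P_v$ gives
$$R\ge\frac\epsilon2\big(T-\mathbb E_v[M_v]\big)-\frac\epsilon{8d}\sum_tD_t(v).$$
Averaging over $S$ and using (6), we get $R\ge\epsilon T/4-\epsilon T/8=\epsilon T/8$, a contradiction. ∎

### D.2 Proof of Theorem 5

**I. The graph.** Choose a prime $r\in[K/m,2K/m]$. We start from a graph used in the study of minrank [9, 14]. Its vertex set is
$$V_0=\{(a,b)\in\mathbb F_r^\alpha\times\mathbb F_r^\alpha:a\cdot b=1\},$$
and $(a,b)$ is adjacent to $(a',b')$ if $a\cdot b'\ne0$ or $a'\cdot b\ne0$. All self-loops are present. An independent set is a biorthogonal system, so its size is at most $\alpha$. The standard basis attains this bound.

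We have $|V_0|=(r^\alpha-1)r^{\alpha-1}\le r^{2\alpha}\le\sqrt K$. Replace each vertex by $L=\lfloor K/|V_0|\rfloor\ge\sqrt K/2$ copies. Two copies are adjacent when their originals are equal or adjacent. This produces at least $K/2$ vertices. Add vertices adjacent to everything until there are $K$. The independence number is still $\alpha$.

**II. Cells.** A *cell* is a set $V_0\cap(P\times Q)$, where $P$ and $Q$ are two-dimensional subspaces between which the dot product is nondegenerate. An invertible matrix $M$ acts by $(a,b)\mapsto(Ma,M^{-\top}b)$, preserving all products $a\cdot b'$.

This action is transitive on $V_0$: take the columns of $M$ to be $a$ and a basis of $b^\perp$. It is also transitive on cells: take a basis of $P$ and a basis of $Q^\perp$. Every cell is thus a copy of the graph for $\alpha=2$ and has $s=r^3-r$ vertices.

Call an ordered pair of vertices *generic* if $(a\cdot b')(a'\cdot b)\ne1$. A generic pair lies in exactly one cell, given by $P=\mathrm{span}(a,a')$ and $Q=\mathrm{span}(b,b')$. The vertices that form a non-generic pair with $(e_1,e_1)$ are those with $a_1b_1=1$ and $\sum_{i\ge2}a_ib_i=0$. Their number is
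$$(r-1)\big(r^{\alpha-1}+(r^{\alpha-1}-1)r^{\alpha-2}\big)\le2(r-1)r^{2\alpha-3}\le\frac2r|V_0|.$$
By transitivity, at most a $2/r$ fraction of the pairs in $V_0$ are non-generic. The case $\alpha=2$ gives the same bound within a cell. Call a pair of copies generic if their originals are. There are at least $K^2/8$ generic pairs of copies, and none is on the diagonal.

**III. A sparse set.** Disjoint pairs of coordinates define $h=\lfloor\alpha/2\rfloor$ disjoint cells with no edges between them. Apply a uniformly random invertible matrix to these cells, and let $S$ consist of all copies of their vertices. Then $|S|=hsL$.

Each of the $h$ cells is now uniformly distributed. Draw a uniform pair of copies from one of them. It is non-generic with probability at most $2/r\le2m/K$. Conditioned on being generic, it is uniform over all generic pairs of copies, and the average of $\bar x$ over those is at most $Km/(K^2/8)=8m/K$. Since $\bar x$ vanishes between the $h$ cells,
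$$\mathbb E[\bar x(S)]\le h(sL)^2\cdot\frac{10m}K.$$
Some choice of $S$ therefore satisfies $\bar x(S)\le d|S|$ with $d=10sLm/K$.

We have $|S|/d=hK/(10m)\ge\max\{20,\ \alpha K/(30m)\}$ and $d\ge10L\ge\sqrt K$. As $K\ge400^8$, it follows that $d/(4\ln K)\ge K^{1/4}\ge256$. Lemma 2 now gives the theorem, since $102\sqrt{120}<1200$. ∎

### D.3 Proof of Theorem 6

**I. The graph.** Define $w(\kappa)=\kappa-\ln(2-e^{-\kappa})$ for $\kappa\ge0$. The ratio $w(\kappa)/\kappa$ tends to $0$ at zero and to $1$ at infinity, so we can fix $\kappa>0$ with $w(\kappa)=\beta\kappa$. The derivative $w'(s)=1-1/(2e^s-1)$ is concave and vanishes at zero. Hence $w'(\nu s)\ge\nu w'(s)$, and integrating gives
$$w(\nu\kappa)\ge\nu^2w(\kappa)=\beta\nu^2\kappa.\tag{9}$$

Let $n=\lceil(2/\kappa)\ln K\rceil$, and let $\sigma$ be the uniform probability measure on the unit sphere in $\mathbb R^n$. For fixed $\rho\in(0,1)$, the cap $\{y:\langle y,z\rangle\ge\rho\}$ around a unit vector $z$ has measure $\mu(\rho)=(1-\rho^2)^{n/2}e^{o(n)}$. For $s>0$, define $\rho_s\in(0,1/\sqrt2)$ by $e^s=(1-\rho_s^2)/(1-2\rho_s^2)$. A direct calculation gives
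$$1-\rho_s^2=e^{w(s)-s},\qquad\frac{1-2\rho_s^2}{(1-\rho_s^2)^2}=e^{-w(s)}.\tag{10}$$
In particular, $\mu_0:=\mu(\rho_\kappa)=K^{\beta-1+o(1)}$.

Draw $Y_1,\dots,Y_K$ independently from $\sigma$. Join $u$ and $v$ if $\langle Y_u,Y_v\rangle\le0$, and add all self-loops. Spherical graphs of this kind, and the use of rearrangement in the next step, appear in [7].

**II. Large sets contain many edges.** The *density* of a measurable subset of the sphere is the probability that two independent uniform points from it have a nonpositive inner product. We claim that every set of measure at least $\mu_0$ has density at least some $\delta=K^{-\beta-o(1)}$.

The spherical rearrangement inequality [4] states that, for bounded nondecreasing $k$, caps maximize $\iint_{W\times W}k(\langle y,y'\rangle)\,d\sigma\,d\sigma$ among sets $W$ of a given measure. Taking $k(s)=\mathbb I\{s>0\}$, it suffices to consider a cap of measure at least $\mu_0$, with centre $z$.

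Fix $\rho\in(\rho_\kappa,1/\sqrt2)$. With probability at least $1-4\mu(\rho)/\mu_0=1-o(1)$, both points satisfy $|\langle y,z\rangle|\le\rho$. Given these two inner products, the directions of the points orthogonal to $z$ are independent and uniform. If those directions have inner product at most $-\rho^2/(1-\rho^2)$, then the points have a nonpositive inner product. This event has probability
$$\left(\frac{1-2\rho^2}{(1-\rho^2)^2}\right)^{n/2}e^{o(n)}.$$
Letting $\rho\downarrow\rho_\kappa$ and using (10) proves the claim.

**III. The independence number.** We use the container method of [11]. Let $N(y)=\{y':\langle y,y'\rangle\le0\}$. For a measurable set $W$, define
$$W^+=\{y\in W:\sigma(W\cap N(y))\ge\delta\sigma(W)/4\}.$$
If $\sigma(W)>2\mu_0$, then $\sigma(W\setminus W^+)\le\sigma(W)/2$. Otherwise, $W\setminus W^+$ would have measure above $\mu_0$ and density at most $\delta/2$, contradicting Step II.

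Given an independent set $I$, start with $W$ equal to the whole sphere and repeat the following while $\sigma(W)>2\mu_0$.

- If $Y_v\in W^+$ for some $v\in I$, record $v$ and remove $N(Y_v)$ from $W$.
- Otherwise, record a blank and remove $W^+$ from $W$.

All points indexed by $I$ remain in $W$. Each step multiplies $\sigma(W)$ by at most $1-\delta/4$, so there are at most $F=\lceil(4/\delta)\ln(1/\mu_0)\rceil$ steps. There are at most $(K+2)^F$ possible records, and the final set is determined by the record and the points it names.

Fix a record and condition on those points. If the resulting set has measure at most $2\mu_0$, then the number $J$ of other sample points in it satisfies $\mathbb E[e^J]\le e^{4\mu_0K}$. By Markov's inequality and a union bound, with probability at least $1-1/e$ every such record has $J\le4\mu_0K+F\ln(K+2)+1$. Fix a sample with this property. Its independence number is at most
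$$F+4\mu_0K+F\ln(K+2)+1=K^{\beta+o(1)}.$$

**IV. A sparse set.** Put $\rho=\rho_{\nu\kappa}$, draw $z\sim\sigma$, and let $S=\{v:\langle Y_v,z\rangle\ge\rho\}$. Distinct adjacent vertices satisfy $\|Y_u+Y_v\|\le\sqrt2$, so both belong to $S$ with probability at most $\mu(\sqrt2\rho)$. Therefore,
$$\mathbb E[\bar x(S)]\le K\mu(\rho)+Km\,\mu(\sqrt2\rho),\qquad\mathbb E\big[|S|^2\big]\ge K^2\mu(\rho)^2.$$
Using $m=e^{\nu\kappa n/2+O(1)}$, then (10) and (9), we obtain
$$\frac{\mathbb E[\bar x(S)]}{\mathbb E[|S|^2]}\le\frac mK\left(\frac1{m\mu(\rho)}+\frac{\mu(\sqrt2\rho)}{\mu(\rho)^2}\right)=\frac mK\,e^{-w(\nu\kappa)n/2+o(n)}\le\frac mK\,K^{-\beta\nu^2+o(1)}.$$
Hence some nonempty $S$ satisfies $|S|^2/\bar x(S)\ge K^{\beta\nu^2-o(1)}K/m$, where the $o(1)$ term depends on neither the learner nor $T$.

Set $d=1024(\ln K)\,\bar x(S)/|S|$. Since $\bar x(S)\ge|S|$, we have $d\ge1024\ln K$. Moreover, $|S|/d\ge K^{\beta\nu^2-o(1)}K/m$, which exceeds $20$ for large $K$. Lemma 2 completes the proof. ∎
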